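\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbf{E}}

\title{Logit Equilibria of General Games in Polynomial Time\\ at Every Fixed Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the task of computing logit quantal response equilibria of general-sum games.
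For $m$ players, payoffs in $[0,1]$ and rationality parameter $\lambda\ge1$, we find an
equilibrium with residual $\eps$ and near-maximum welfare in time
$(m\lambda\log(1/\eps))^{O(m\lambda^2)}\poly(N)$, where $N$ is the input length. For fixed $m$
and $\lambda$ this is polynomial in the number of bits of accuracy, whereas the earlier general
bounds that we know of are exponential in $1/\eps$. The exponent $\lambda^2$ is essentially
optimal under the exponential time hypothesis for PPAD. For fixed $m$ and $\lambda$, after an
exponentially small random perturbation of the payoffs, we can also locate \emph{all} equilibria
in polynomial time. The main tool is the high-influence subspace, which comes from proper
agnostic learning of halfspaces.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

The logit quantal response equilibrium of McKelvey and Palfrey~\cite{MP95} describes players who
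favor better actions but do not always choose the best one. It is a standard model in behavioral
game theory~\cite{GHP16} and in the econometrics of strategic interaction~\cite{BHKN10}. In
multi-agent learning it appears as the equilibrium of the entropy-regularized game~\cite{CWC21}.

\begin{definition}[Logit Equilibrium]
A game has $m\ge2$ players, each with action set $[n]$, and payoffs $u_p:[n]^m\to[0,1]$. For a
profile $x=(x_1,\dots,x_m)$ of independent mixed strategies, let $u_p(b,x_{-p})$ be the expected
payoff of player $p$ for action $b$. The \emph{logit response} with parameter $\lambda>0$ is
\[
L(x)_p(b)=\frac{\exp(\lambda u_p(b,x_{-p}))}{\sum_{b'}\exp(\lambda u_p(b',x_{-p}))}\;.
\]
Let $\dist(x,x')=\max_{p,b}|\log x_p(b)-\log x'_p(b)|$. We call $x$ an \emph{equilibrium} if
$x=L(x)$, and an \emph{$\eps$-equilibrium} if $\dist(x,L(x))\le\eps$.
\end{definition}

Equilibria exist by Brouwer's theorem. Their complexity is understood at the two ends of the range
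of $\lambda$. When $\lambda$ is small enough, $L$ is a contraction and can be iterated. When
$\lambda$ is a large polynomial in $n$, equilibria are $1/\poly(n)$-approximate Nash equilibria,
which are PPAD-hard to find~\cite{CDT09}. We are interested in the range in between, above all in
the case where the noise level $1/\lambda$ stays fixed while the game grows. Contraction fails
early in this range: the $2\times2$ coordination game has three equilibria once $\lambda>2$.

Efficient algorithms are known for zero-sum games~\cite{CWC21} and potential games~\cite{CCC22}.
Stochastic fictitious play~\cite{FK93} converges in these and some other classes~\cite{HS02}, but
it can fail to converge in general~\cite{BH99}. For general games one uses path
following~\cite{Tur05}, for which no polynomial bound is known. The sampling argument of Lipton,
Markakis and Mehta~\cite{LMM03} does give a guarantee, namely time
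$n^{\poly(\lambda/\eps)\log n}$ for two players.

\paragraph{Importance of High Accuracy.}
Accuracy is usually what makes equilibria hard to compute. Nash equilibria can be found in
quasi-polynomial time at constant accuracy, and are PPAD-hard at inverse-polynomial accuracy. The
closest work to ours, by Daskalakis, Golowich, Haghtalab and Shetty~\cite{DGHS24}, shows that
forcing the players to randomize need not remove this difficulty. Their \emph{smooth} Nash
equilibria can be found in polynomial time at constant smoothness and constant accuracy, but become
intractable when the accuracy is inverse-polynomial. For logit equilibria we know of no
polynomial-time algorithm even for two players, a large constant $\lambda$, and $\eps=1/n$. So we
ask:
\begin{center}
\emph{Can logit equilibria be computed in polynomial time at every fixed noise level?}
\end{center}

\paragraph{Finding All Equilibria.}
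To fit the model to data, or to predict the effect of changing the payoffs, one wants the whole set
of equilibria. One also wants points that are close to exact equilibria, which a small residual
alone does not ensure. A generic game can have exponentially many Nash equilibria, and finding a
best Nash equilibrium is NP-hard~\cite{GZ89}. Our second question is whether noise helps here too:
\begin{center}
\emph{Can all logit equilibria of a generic game be located in polynomial time?}
\end{center}

\subsection{Our Contributions}

We answer both questions positively. We assume $\lambda\ge1$, since a smaller $\lambda$ can be
absorbed into the payoffs, and we write
\[
k=\lceil m\lambda^2\rceil\;.
\]
The input consists of $\lambda$, the payoff tables, and an objective $w:[n]^m\to[0,1]$ such as the
average payoff. Its bit length is $N$, and $w(x)$ denotes the expectation of $w$ under $x$. The
\emph{condition number} of an equilibrium is the norm of the inverse Jacobian of the equilibrium
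equations (see Section~\ref{sec:prelims}).

\begin{theorem}[Computing Logit Equilibria]\label{thm:main}
Let $\eps,\delta\in(0,1/3)$. A randomized algorithm with running time
\[
(k\log(1/\eps))^{O(k)}\,\poly(N)\,\log(1/\delta)
\]
outputs a list of $\eps$-equilibria such that, with probability at least $1-\delta$, the following
hold for every exact equilibrium $x^*$:
\begin{enumerate}
\item[(a)] some $x$ in the list has $w(x)\ge w(x^*)-\eps$;
\item[(b)] if $x^*$ has condition number at most $1/\eps$, some $x$ in the list has
$\dist(x,x^*)\le\eps$.
\end{enumerate}
Such a list can also be computed deterministically in time
$2^{2^{O(k)}}(\log(1/\eps))^{O(k)}\poly(N)$.
\end{theorem}

Part (a) needs no assumption on the game. For fixed $m$ and $\lambda$, it gives a near-optimal
$2^{-\ell}$-equilibrium in deterministic time $\poly(N,\ell)$. Since
$(\log(1/\eps))^j\le j!/\eps$, the randomized bound at constant $\delta$ is also at most
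$k^{O(k)}\poly(N)/\eps$. For two players and $\eps=1/\poly(N)$, it therefore stays polynomial up to
$\lambda=\sqrt{\log N/\log\log N}$.

The dependence $2^{\tilde O(\lambda^2)}$ is close to the best possible. A theorem of
Rubinstein~\cite{Rub16} implies that, under the exponential time hypothesis for PPAD, time
$2^{\lambda^{2-c}}\poly(N)$ is impossible for every $c>0$, even for two players and constant $\eps$
(Appendix~\ref{app:lower}).

Theorem~\ref{thm:main} tolerates exponentially large condition numbers, and this leads to our
second result.

\begin{theorem}[All Equilibria of a Perturbed Game]\label{thm:all}
Fix $m$ and $\lambda$, and let $\eps,\delta,\nu\in(0,1/3)$. Take any game with payoffs $u^0_p$ in
$[0,1-\nu]$, and set $u_p(a)=u_p^0(a)+c_p(a_p)$, where the $mn$ numbers $c_p(b)$ are independent
and uniform in $[0,\nu]$. A deterministic algorithm with running time
$\poly(N,\log\frac1{\eps\delta\nu})$ outputs a list of profiles such that, with probability at
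least $1-\delta$ over $c$, every exact equilibrium of $u$ is within distance $\eps$ of a member of
the list, and every member is within distance $\eps$ of an exact equilibrium.
\end{theorem}

\begin{remark}[Extension to Reference Policies]
Both theorems also hold for KL-regularized equilibria, in which the weight of action $b$ in
$L(x)_p$ is multiplied by a given probability $\pi_p(b)>0$. In the proofs, $\pi_p$ takes the place
of the uniform distribution on $[n]$, and nothing else changes.
\end{remark}

\paragraph{Broader Context.}
Low rank is a familiar source of tractability in games~\cite{LMM03,ALSV13}, but the approximate rank
of a general payoff matrix grows as the error shrinks. Under logit noise, the number of variables
that must be searched turns out to be independent of both the accuracy and the number of actions.
Two questions remain. We do not know whether the exponent of $\log(1/\eps)$ can be made independent
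of $k$. We also do not know how to get close to an exact equilibrium efficiently when all equilibria
are degenerate.

\subsection{Overview of Techniques}

\paragraph{The High-Influence Subspace.}
Our starting point is the proper agnostic learner of Diakonikolas, Kane, Kontonis, Tzamos and
Zarifis~\cite{DKKTZ21}. They fit a polynomial $P$ to the labels and form the influence matrix
$\E[\nabla P\nabla P^\top]$. Its trace does not depend on the dimension, so it has few large
eigenvalues. They show that the other directions can be averaged away, and they search the remaining
subspace exhaustively.

We apply this idea to the expected payoff of a random action, viewed as a function of the players'
log-probabilities. When gradients are taken in the inner product defined by the current strategies,
the influence matrix has trace at most $k/4$, however many actions there are.

Averaging away the low-influence directions would cause an error, and would force the dimension to
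grow polynomially in $1/\eps$. Instead we use a \emph{constant} eigenvalue threshold. The response
map contracts along the low-influence directions, so we can solve for them exactly by iteration.
This leaves $O(k)$ analytic equations in $O(k)$ unknowns (Proposition~\ref{prop:reduce}). The
elimination is a Lyapunov--Schmidt reduction, of the kind used numerically by Shroff and
Keller~\cite{SK93}; the trace bound is what controls its dimension. We then approximate the
equations by polynomials of degree $O(\log(k/\eps))$ and call a polynomial system solver. Lee, Li,
Musco, Phillips and Tai~\cite{LLMPT19} used these last two steps to maximize kernel density
estimates.

\paragraph{Initialization.}
The reduction is local, so we need a starting point near each equilibrium. We show that $T$ rounds of
stochastic fictitious play end near \emph{any} prescribed equilibrium, even an unstable one, with
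probability at least $T^{-O(k)}$. The proof is a standard change of measure, which compares the
process with the independent samples of~\cite{LMM03}.

\paragraph{Perturbed Games.}
The volume estimate behind Sard's theorem shows that, after the perturbation, all condition numbers
are at most $2^{\poly(N)}$. This crude bound suffices because only its logarithm enters the running
time.

\section{Preliminaries}\label{sec:prelims}

Logarithms are natural. We often use $m\le m\lambda\le k$ and $\lambda\sqrt m\le\sqrt k$. We
represent a profile by a vector of \emph{scores} $v=(v_p(b))\in\R^{mn}$, and define
\[
\sigma(v)_p(b)=\frac{e^{v_p(b)}}{\sum_{b'}e^{v_p(b')}}\;,\qquad
\Phi(v)_p(b)=\lambda\,u_p(b,\sigma(v)_{-p})\;,\qquad \Psi(v)=w(\sigma(v))\;.
\]
Our algorithms output rational score vectors. The map $\sigma$ is a bijection from the fixed points
of $\Phi$ to the equilibria, and all fixed points lie in $[0,\lambda]^{mn}$. We have
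$\dist(\sigma(v),\sigma(v'))\le2\|v-v'\|_\infty$ and $L(\sigma(v))=\sigma(\Phi(v))$. Hence
$\sigma(v)$ is an $\eps$-equilibrium whenever the \emph{residual} $\|\Phi(v)-v\|_\infty$ is at most
$\eps/2$. The condition number at $v$ is
$\kappa(v)=\|(I-D\Phi(v))^{-1}\|_{\infty\to\infty}$, which is infinite if the matrix is singular.

A profile $x$ with full support defines the inner product
$\langle g,h\rangle_x=\sum_{p,b}x_p(b)\overline{g_p(b)}h_p(b)$ on $\C^{mn}$. Its norm satisfies
$\|h\|_x\le\sqrt m\|h\|_\infty$. We fix the parameters
\[
B=2^{11}k^2,\qquad \rho=\frac1{24kB},\qquad R=\frac{\rho}{4k},\qquad s=\frac R{10k},\qquad
\Delta=\frac s{2B}\;,
\]
of which the last four are $1/\poly(k)$. The next fact is proved in Appendix~\ref{app:omitted}.

\begin{fact}\label{fct:analytic}
The maps $\Phi$ and $\Psi$ extend holomorphically to $\{\|\mathrm{Im}\,v\|_\infty<1/(8m)\}$, where
$\|\Phi\|_\infty\le2\lambda$ and $|\Psi|\le2$. On $\{\|\mathrm{Im}\,v\|_\infty\le1/(16m)\}$, their
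first and second derivatives have $\ell_\infty$ operator norm at most $B$.
\end{fact}

\section{Algorithm for Logit Equilibria}

This section proves Theorem~\ref{thm:main} by analyzing Algorithm~\ref{alg:main}.

\begin{algorithm}[H]
\caption{Computing Logit Equilibria}\label{alg:main}
\begin{algorithmic}[1]
\State Let $D$ be the least integer such that $\eta=2^{1-D}$ satisfies $11kB\eta\le\eps^2/(8B)$.
\State Compute a set $\mathcal V$ of starting points. \Comment{Lemma~\ref{lem:cover}}
\For{$v_0\in\mathcal V$}
\State Use the influence matrix at $v_0$ to define $v(t),F(t),G(t)$ on $K=[-s,s]^r$.
\Comment{Proposition~\ref{prop:reduce}}
\State Fit polynomials $P_0,P_1,\dots,P_r$ of degree $D$ to $G,F_1,\dots,F_r$.
\Comment{Lemma~\ref{lem:fit}}
\State Let $S=\{t\in K:|P_j(t)|\le9\eta\text{ for }1\le j\le r\}$. Skip $v_0$ if $S$ is empty.
\State Find the largest $\theta\in\eta\mathbb Z\cap[-2,2]$ for which
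$S_\theta=\{t\in S:P_0(t)\ge\theta\}$ is nonempty.
\State Find points $\hat t\in K$ within $\eta$ of each component of $S$ and of $S_\theta$.
\Comment{Fact~\ref{fct:solve}}
\State For each $\hat t$, compute $\hat v$ with $\|\hat v-v(\hat t)\|_\infty\le\eta$.
\State Estimate the residual of each $\hat v$ to within $\eps/8$. Output $\hat v$ if the estimate
is at most $3\eps/8$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of Algorithm~\ref{alg:main}: Proof of Theorem~\ref{thm:main}}

The following proposition is the core of the analysis. It says that, near a starting point, the
$mn$ equilibrium equations can be replaced by $O(k)$ equations with no loss.

\begin{proposition}\label{prop:reduce}
Let $v_0\in[0,\lambda]^{mn}$ be rational and within $\ell_\infty$ distance $\Delta$ of a fixed point
of $\Phi$. There are an integer $1\le r\le5k$ and holomorphic maps $v(t)\in\C^{mn}$, $F(t)\in\C^r$
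and $G(t)=\Psi(v(t))$ on $\{t\in\C^r:\|t\|_2<R\}$, real for real $t$, with the following properties.
\begin{enumerate}
\item[(i)] $\|F(t)\|_2\le2$, $|G(t)|\le2$, and $\|v(t)-v(t')\|_\infty\le4k\|t-t'\|_2$.
\item[(ii)] $\|\Phi(v(t))-v(t)\|_\infty\le2k\|F(t)\|_2$.
\item[(iii)] Every fixed point $v^*$ with $\|v^*-v_0\|_\infty\le\Delta$ equals $v(t^*)$ for some
$t^*\in[-s,s]^r$ with $F(t^*)=0$.
\item[(iv)] At rational $t\in[-s,s]^r$, the three maps can be evaluated to error $\eta$ in time
polynomial in $N$, $k$, $\log(1/\eta)$ and the bit lengths of $v_0$ and $t$.
\end{enumerate}
\end{proposition}

We prove it in Section~\ref{ssec:reduce}. The starting points come from the next lemma. Its first
part is proved in Section~\ref{ssec:cover} and its second part in Appendix~\ref{app:omitted}.

\begin{lemma}[Initialization]\label{lem:cover}
In time $k^{O(k)}\poly(N)\log(1/\delta)$ one can compute a set
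$\mathcal V\subset[0,\lambda]^{mn}$ such that, with probability at least $1-\delta$, every fixed
point of $\Phi$ is within $\ell_\infty$ distance $\Delta$ of $\mathcal V$. Such a set can be
computed deterministically in time $2^{2^{O(k)}}\poly(N)$.
\end{lemma}

Two standard tools handle the low-dimensional problem. The first is proved in
Appendix~\ref{app:omitted}.

\begin{lemma}[Polynomial Fitting]\label{lem:fit}
Let $r\le5k$ and $\eta=2^{1-D}$. Let $g$ be holomorphic on $\{t\in\C^r:\|t\|_2<R\}$, real for real
$t$, and bounded by $2$. From the values of $g$, to within $\eta$, at $(kD)^{O(k)}$ rational points
of $K=[-s,s]^r$, one can compute in time $(kD)^{O(k)}$ a rational polynomial $P$ of degree at most
$D$ with $|P-g|\le9\eta$ on $K$.
\end{lemma}

\begin{fact}[\cite{Ren92}; see also Chapter 13 of \cite{BPR06}]\label{fct:solve}
Let $S\subseteq[-1,1]^r$ be defined by $O(r)$ polynomial inequalities of degree at most $D$, where
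$D\ge2$, with rational coefficients of bit length at most $\ell$. In time
$(rD)^{O(r)}\poly(\ell,\log(1/\eta))$ one can decide whether $S$ is empty, and compute a finite set
of rational points that contains a point within Euclidean distance $\eta$ of each connected
component of $S$.
\end{fact}

When $S\subseteq K$, projecting these points onto $K$ preserves the guarantee.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The last step of the algorithm ensures that every output has residual at most $\eps/2$, and it
accepts every $\hat v$ of residual at most $\eps/4$. Assume that Lemma~\ref{lem:cover} succeeds. Fix
a fixed point $v^*$, and consider an iteration with $\|v_0-v^*\|_\infty\le\Delta$. Let $t^*$ be as
in Proposition~\ref{prop:reduce}(iii), and put $\gamma=11kB\eta\le\eps^2/(8B)$.

Since $F(t^*)=0$, we have $t^*\in S$. Every $t\in S$ has $\|F(t)\|_2\le18\eta\sqrt{5k}$, so by (ii),
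\begin{equation}\label{eq:res}
\|\Phi(v(t))-v(t)\|_\infty\le81k^2\eta\le\gamma\;.
\end{equation}
If $\|\hat t-t\|_2\le\eta$ for some $t\in S$, then (i) gives
\begin{equation}\label{eq:near}
\|\hat v-v(t)\|_\infty\le5k\eta\;.
\end{equation}
By Fact~\ref{fct:analytic}, the residual of $\hat v$ is then at most
$81k^2\eta+(B+1)5k\eta\le\gamma\le\eps/4$, so $\hat v$ is output.

For (a), the choice of $\theta$ gives $\theta\ge P_0(t^*)-\eta\ge\Psi(v^*)-10\eta$. Thus every
$t\in S_\theta$ has $G(t)\ge\Psi(v^*)-19\eta$. By \eqref{eq:near}, some output satisfies
$\Psi(\hat v)\ge\Psi(v^*)-19\eta-5kB\eta\ge\Psi(v^*)-\eps$.

For (b), suppose that $\kappa(v^*)\le1/\eps$, and let $\zeta=\eps/(4B)$. By Taylor's theorem, every
real $v$ with $\|v-v^*\|_\infty=\zeta$ satisfies
\[
\|\Phi(v)-v\|_\infty\ge\eps\zeta-B\zeta^2/2=\frac{7\eps^2}{32B}>\gamma\;.
\]
Let $S^*$ be the component of $S$ that contains $t^*$. The set $v(S^*)$ is connected and contains
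$v^*$. By \eqref{eq:res} it avoids the sphere of radius $\zeta$ about $v^*$, so it lies inside that
sphere. By \eqref{eq:near}, some output satisfies
\begin{equation}\label{eq:strong}
\|\hat v-v^*\|_\infty\le\zeta+\gamma\le\eps/2\;,
\end{equation}
which gives (b).

It remains to bound the running time. We have $D=O(\log(k/\eps))$, and $\theta$ is found by binary
search with $O(D)$ calls to Fact~\ref{fct:solve}. So an iteration whose $v_0$ satisfies the
hypothesis of Proposition~\ref{prop:reduce} takes time $(kD)^{O(k)}\poly(N)$. We abandon any
iteration that exceeds this bound or in which a step fails. Multiplying by $|\mathcal V|$ gives both
running times.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:reduce}}\label{ssec:reduce}

We begin by bounding the gradient of each coordinate of $\Phi$.

\begin{claim}\label{clm:grad}
Let $v$ be real and $x=\sigma(v)$. Then $\|D\Phi(v)h\|_\infty\le(\lambda/2)\|h\|_x$ for all
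$h\in\C^{mn}$.
\end{claim}
\begin{proof}
First let $h$ be real. The derivative of $\log\prod_q\sigma(v)_q(a_q)$ in direction $h$ is
$\sum_q(h_q(a_q)-\E_{x_q}h_q)$. Therefore
\[
(D\Phi(v)h)_p(b)=\lambda\,\mathrm{Cov}_{a\sim x}\Big(u_p(b,a_{-p}),\ \sum_qh_q(a_q)\Big)\;.
\]
The first variable has variance at most $1/4$. The second has variance at most $\|h\|_x^2$, because
the actions $a_q$ are independent. Cauchy--Schwarz gives the bound. A real linear functional has the
same norm on the complexified Hilbert space, so the bound holds for complex $h$ as well.
\end{proof}

For the rest of this subsection, let $x=\sigma(v_0)$ and $J=D\Phi(v_0)$. The spectral argument works
in $\|\cdot\|_x$, while Fact~\ref{fct:analytic} is stated in $\ell_\infty$. We combine the two in the
norm $\|h\|_\star=\max\{\|h\|_x,\|h\|_\infty/(2\lambda)\}$, which satisfies
\begin{equation}\label{eq:equiv}
\|h\|_\infty/(2\lambda)\le\|h\|_\star\le\sqrt m\,\|h\|_\infty\;.
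\end{equation}

\begin{lemma}[High-Influence Subspace]\label{lem:influence}
In time polynomial in $N$, $k$ and the bit length of $v_0$, one can compute $1\le r\le5k$ and
matrices $U\in\mathbb Q^{mn\times r}$ and $Q\in\mathbb Q^{r\times mn}$ such that, for all complex
$h$ and $t$,
\[
\|(J-UQ)h\|_\star\le\tfrac13\|h\|_\star\;,\qquad\|Ut\|_\star\le\sqrt k\,\|t\|_2\;,\qquad
\|Qh\|_2\le2\sqrt m\,\|h\|_\infty\;.
\]
\end{lemma}
\begin{proof}
Let $g_{p,b}$ be the gradient of the coordinate $(p,b)$ of $\Phi$ at $v_0$, defined by
$(Jh)_p(b)=\langle g_{p,b},h\rangle_x$. Claim~\ref{clm:grad} says that
$\|g_{p,b}\|_x\le\lambda/2$. Define the influence matrix
\[
M=\sum_p\E_{b\sim x_p}\big[g_{p,b}\,g_{p,b}^*\big]\;,
\]
where adjoints are taken in $\langle\cdot,\cdot\rangle_x$. It satisfies
$\langle h,Mh\rangle_x=\|Jh\|_x^2$ and $\mathrm{tr}(M)\le m\lambda^2/4\le k/4$. So the eigenvectors
with eigenvalue at least $1/16$ span a subspace of dimension $r\le4k$. Let $\phi_1,\dots,\phi_r$ be
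a real orthonormal basis of this subspace, and set
\[
(Qh)_j=\langle\phi_j,h\rangle_x\;,\qquad Ut=J\sum_jt_j\phi_j\;.
\]
(If the subspace is trivial, take $r=1$, $U=0$ and $Q=0$.) Then $(J-UQ)h=J\xi$, where $\xi$ is the
component of $h$ orthogonal to the subspace. The eigenvalue threshold gives
$\|J\xi\|_x\le\|h\|_x/4$, and Claim~\ref{clm:grad} gives
$\|J\xi\|_\infty/(2\lambda)\le\|h\|_x/4$. Hence $\|(J-UQ)h\|_\star\le\|h\|_\star/4$.
Claim~\ref{clm:grad} and \eqref{eq:equiv} also give $\|Ut\|_\star\le\frac12\sqrt k\|t\|_2$. Finally,
$\|Qh\|_2\le\|h\|_x\le\sqrt m\|h\|_\infty$.

The slack in these bounds absorbs numerical error. Jacobi's method~\cite[Section 8.5]{GV13}
approximates, to any requested precision in polynomial time, an orthonormal eigenbasis of a
self-adjoint $M'$ with $\|M'-M\|\le1/100$. With $M'$ in place of $M$, we get
$r\le(k/4)/(1/16-1/100)\le5k$, and the factor $1/4$ becomes at most $\sqrt{1/16+1/100}<0.27$. By
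\eqref{eq:equiv}, we may then round the entries of $U$ and $Q$ to accuracy $1/\poly(nk)$. Since
$x_p(b)\ge e^{-\lambda}/n$, polynomially many bits suffice throughout.
\end{proof}

We now eliminate the low-influence directions. On the complex ball
$\mathcal B=\{v:\|v-v_0\|_\star\le\rho\}$, define
\[
H_t(v)=\Phi(v)-UQ(v-v_0)+Ut\;.
\]
This is $\Phi$ with the high-influence part of its linearization replaced by a guess $Ut$.

\begin{claim}\label{clm:contract}
If $\|t\|_2<R$, then $H_t$ is $\frac12$-Lipschitz on $\mathcal B$ in $\|\cdot\|_\star$, and it maps
$\mathcal B$ into the concentric ball of radius $0.9\rho$.
\end{claim}
\begin{proof}
Every $v\in\mathcal B$ has $\|v-v_0\|_\infty\le2\lambda\rho\le1/(16m)$. Fact~\ref{fct:analytic}
therefore gives $\|D\Phi(v)-J\|_{\infty\to\infty}\le2\lambda\rho B$. By \eqref{eq:equiv}, the
operator norm of $D\Phi(v)-J$ in $\|\cdot\|_\star$ is at most
$2\lambda\sqrt m\cdot2\lambda\rho B\le4k\rho B=1/6$. So $DH_t(v)=(D\Phi(v)-J)+(J-UQ)$ has norm at
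most $1/2$ on the convex set $\mathcal B$.

Since $v_0$ is within $\Delta$ of a fixed point, its residual is at most $(B+1)\Delta\le s$. Using
$k\ge2$, we get
\[
\|H_t(v_0)-v_0\|_\star\le\sqrt m\,s+\sqrt k\,R\le\frac{\rho}{2\sqrt k}\le0.4\rho\;.
\]
Together with the Lipschitz bound, this proves the second assertion.
\end{proof}

Let $v(t)$ be the unique fixed point of $H_t$ in $\mathcal B$, and set
\[
F(t)=Q(v(t)-v_0)-t\;.
\]
The iterates of $H_t$ started at $v_0$ are holomorphic in $t$, real for real $t$, and converge
uniformly to $v(t)$. So $v$, $F$ and $G$ are holomorphic and real for real $t$. The convergence is
geometric, and it tolerates rounding errors smaller than $0.1\rho$, whose total effect is at most
twice the error per step. This proves (iv).

For (i), we have $\|F(t)\|_2\le2\sqrt m\cdot2\lambda\rho+R\le2$, and $|G(t)|\le2$ by
Fact~\ref{fct:analytic}. Claim~\ref{clm:contract} gives
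$\|v(t)-v(t')\|_\star\le2\|U(t-t')\|_\star\le2\sqrt k\|t-t'\|_2$, and \eqref{eq:equiv} turns this
into the stated Lipschitz bound.

For (ii), the equation $H_t(v(t))=v(t)$ reads $\Phi(v(t))-v(t)=UF(t)$, and
$\|UF(t)\|_\infty\le2\lambda\sqrt k\|F(t)\|_2\le2k\|F(t)\|_2$.

For (iii), let $t^*=Q(v^*-v_0)$. Then $\|t^*\|_2\le2\sqrt m\Delta\le s$ and
$\|v^*-v_0\|_\star\le\sqrt m\Delta\le\rho$. Also $H_{t^*}(v^*)=\Phi(v^*)=v^*$. By uniqueness
$v(t^*)=v^*$, and so $F(t^*)=0$. This proves Proposition~\ref{prop:reduce}.\qed

\subsection{Proof of the Randomized Part of Lemma~\ref{lem:cover}}\label{ssec:cover}

We use the following form of stochastic fictitious play. Start with $v^0=0$. In round
$j=1,\dots,T$, draw an action profile $a^j\sim\sigma(v^{j-1})$, and set
\[
v^j_p(b)=\frac\lambda j\sum_{i\le j}u_p(b,a^i_{-p})\;.
\]
Let $\alpha=\Delta/3$ and $T=\lceil\lambda^2\log(4mn)/\alpha^2\rceil$.

\begin{claim}\label{clm:hit}
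For every fixed point $v^*$, the event $\mathcal E=\{\|v^T-v^*\|_\infty\le\alpha\}$ has probability
at least $\beta=\frac14(e^2T)^{-k/4}$.
\end{claim}
\begin{proof}
Let $\mathbb P$ be the law of $(a^1,\dots,a^T)$, and let $\mathbb P^*$ be the law of $T$ independent
draws from $x^*=\sigma(v^*)$. With $h=v^j-v^*$, a direct computation gives
\[
\KL\big(x^*_p\,\|\,\sigma(v^j)_p\big)=\log\E_{b\sim x^*_p}e^{h_p(b)}-\E_{b\sim x^*_p}h_p(b)\;.
\]
For $j=0$, the entries of $h$ lie in $[-\lambda,0]$, so this is at most $\lambda^2/8$ by Hoeffding's
lemma. For $j\ge1$, under $\mathbb P^*$ each $h_p(b)$ is an average of $j$ independent centered
variables, each confined to an interval of length $\lambda$. Thus $\E h_p(b)=0$ and
$\E e^{h_p(b)}\le e^{\lambda^2/(8j)}$. By Jensen's inequality, the expected divergence is at most
$\lambda^2/(8j)$. The chain rule over rounds and players now gives
\[
\KL(\mathbb P^*\|\mathbb P)\le\frac{m\lambda^2}8\Big(1+\sum_{j=1}^{T-1}\frac1j\Big)
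\le\frac k8(2+\log T)\;.
\]
Hoeffding's inequality and a union bound over the $mn$ coordinates give
$\mathbb P^*(\mathcal E)\ge1/2$. By data processing,
$\KL(\mathbb P^*\|\mathbb P)\ge\mathbb P^*(\mathcal E)\log(1/\mathbb P(\mathcal E))-\log2$.
Combining the last three bounds gives $\mathbb P(\mathcal E)\ge\beta$.
\end{proof}

Take a maximal set of fixed points with pairwise $\ell_\infty$ distances greater than $2\alpha$.
Their events in Claim~\ref{clm:hit} are disjoint, so there are at most $1/\beta$ of them. Simulate
the process, to total variation error $\beta/2$, independently
$\lceil(2/\beta)\log(1/(\beta\delta))\rceil$ times, and let $\mathcal V$ be the set of endpoints.
With probability at least $1-\delta$, each point of the maximal set is within $\alpha$ of
$\mathcal V$. By maximality, every fixed point is then within $3\alpha=\Delta$ of $\mathcal V$.

The number of runs is $O(\beta^{-2}\log(1/\delta))$. We have $T\le\poly(k)(1+\log n)$ and
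$(1+\log n)^k\le k!\,en$, so this number is at most $k^{O(k)}n\log(1/\delta)$. Each run takes time
$\poly(N,k)$.\qed

\section{All Equilibria of a Perturbed Game}

We turn to Theorem~\ref{thm:all}. Put $d=mn$ and $\kappa_0=d(2B/\nu)^d/\delta$. The perturbed
payoffs are real numbers. This causes no difficulty, because the deterministic version of
Algorithm~\ref{alg:main} uses the payoffs only in approximate numerical evaluations, and so reads
only polynomially many bits of each.

\begin{algorithm}[H]
\caption{Locating All Logit Equilibria}\label{alg:all}
\begin{algorithmic}[1]
\State Run the deterministic version of Algorithm~\ref{alg:main} with $w=0$ and accuracy
$\eps'=\eps/(32B\kappa_0^2)$.
\State For each output $\hat v$, compute a rational $\hat A$ with
$\|\hat A-(I-D\Phi(\hat v))\|_{\infty\to\infty}\le1/(100\kappa_0)$.
\State Keep $\hat v$ if $\hat A$ is invertible and $\|\hat A^{-1}\|_{\infty\to\infty}\le3\kappa_0$.
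\end{algorithmic}
\end{algorithm}

\subsection{Analysis of Algorithm~\ref{alg:all}: Proof of Theorem~\ref{thm:all}}

The perturbation is used only through the following bound, proved in Section~\ref{ssec:cond}.

\begin{proposition}\label{prop:cond}
With probability at least $1-\delta$ over $c$, every fixed point $v^*$ has
$\kappa(v^*)\le\kappa_0$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
We have $\log(1/\eps')=O(d\log(k/\nu)+\log(1/(\eps\delta)))$, so the running time is polynomial for
fixed $k$. The quantity $1/\|A^{-1}\|$, taken to be zero for singular $A$, is $1$-Lipschitz in $A$.
Hence the algorithm keeps every $\hat v$ with $\kappa(\hat v)\le2\kappa_0$, and every $\hat v$ that
it keeps has $\kappa(\hat v)\le4\kappa_0$.

Assume the conclusion of Proposition~\ref{prop:cond}, and let $v^*$ be a fixed point. By
\eqref{eq:strong}, some $\hat v$ has $\|\hat v-v^*\|_\infty\le\eps'/2$. Then
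$\|D\Phi(\hat v)-D\Phi(v^*)\|_{\infty\to\infty}\le B\eps'/2\le1/(2\kappa_0)$. So
$\kappa(\hat v)\le2\kappa_0$, and $\hat v$ is kept.

Conversely, suppose that $\hat v$ is kept. Let $A=I-D\Phi(\hat v)$, and consider the map
\[
h\mapsto h+A^{-1}\big(\Phi(\hat v+h)-\hat v-h\big)
\]
on the real ball $\|h\|_\infty\le4\kappa_0\eps'$. Its derivative
$A^{-1}(D\Phi(\hat v+h)-D\Phi(\hat v))$ has norm at most $16\kappa_0^2B\eps'\le1/2$. Its value at
$0$ has norm at most $2\kappa_0\eps'$, since $\hat v$ has residual at most $\eps'/2$. It is therefore
a contraction of the ball into itself. Its fixed point gives a fixed point of $\Phi$ within
$4\kappa_0\eps'\le\eps/2$ of $\hat v$. Passing from scores to profiles at most doubles distances.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cond}}\label{ssec:cond}

Let $\Phi^0$ be the map of the unperturbed game. Then $\Phi=\Phi^0+\lambda c$, so $D\Phi=D\Phi^0$
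does not depend on $c$. The fixed points of $\Phi$ are the solutions in $[0,\lambda]^d$ of
$v-\Phi^0(v)=\lambda c$. Let
\[
Z=\{v\in[0,\lambda]^d:|\det(I-D\Phi^0(v))|\le\delta\nu^d\}\;.
\]
By the area formula, the image of $Z$ under $v\mapsto v-\Phi^0(v)$ has volume at most
$\int_Z|\det(I-D\Phi^0)|\le\delta(\nu\lambda)^d$. The point $\lambda c$ is uniform in a cube of
volume $(\nu\lambda)^d$. So with probability at least $1-\delta$, no fixed point lies in $Z$.

Each row of $I-D\Phi(v)$ has $\ell_1$ norm at most $2B$. By Hadamard's inequality, each cofactor is
at most $(2B)^d$ in absolute value. For a fixed point $v^*\notin Z$, Cramer's rule now gives
$\kappa(v^*)\le d(2B)^d/(\delta\nu^d)=\kappa_0$.\qed

\appendix

\section{Omitted Proofs}\label{app:omitted}

\subsection{Proof of Fact~\ref{fct:analytic}}

Write $v=y+iz$ with $y,z$ real and $\|z\|_\infty<1/(8m)$, and let $x=\sigma(y)$. Then
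\[
\sigma(v)_q(b)=\frac{x_q(b)e^{iz_q(b)}}{\sum_{b'}x_q(b')e^{iz_q(b')}}\;.
\]
The denominator has real part at least $\cos(1/(8m))\ge1-1/(8m)$. So $\sigma$ is holomorphic, and
the product of $\|\sigma(v)_q\|_1$ over any set of players is at most $(1-1/(8m))^{-m}\le2$. This
gives $\|\Phi\|_\infty\le2\lambda$ and $|\Psi|\le2$. When $\|z\|_\infty\le1/(16m)$, Cauchy's
estimates bound the first derivatives by $2\lambda\cdot16m$ and the second derivatives by
$2\lambda(32m)^2$. Both are at most $B$.\qed

\subsection{Proof of Lemma~\ref{lem:fit}}

Every $t\in K$ has $\|t\|_2\le R/2$, so $z\mapsto g(zt)$ is holomorphic and bounded by $2$ on
$|z|<2$. Its $j$-th Taylor coefficient is therefore at most $2^{1-j}$ in absolute value. Hence the
degree-$D$ Taylor polynomial $P^*$ of $g$ satisfies $|P^*-g|\le\eta$ on $K$.

Let $\Gamma\subset K$ be the grid with $2rD^2+1$ equally spaced values in each coordinate. Each point
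of $K$ is within $s/(2rD^2)$ of $\Gamma$ in $\ell_\infty$. For a polynomial $P$ of degree at most
$D$, Markov's inequality for derivatives gives $|\partial_jP|\le(D^2/s)\max_K|P|$ on $K$. It follows
that $\max_K|P|\le\max_\Gamma|P|+\frac12\max_K|P|$, that is, $\max_K|P|\le2\max_\Gamma|P|$.

Let $\tilde g$ be the approximate values on $\Gamma$. By linear programming, find $P$ of degree at
most $D$ with $|P-\tilde g|\le2\eta$ on $\Gamma$. The program has size $(kD)^{O(k)}$, and $P^*$ shows
that it is feasible. Then $|P-P^*|$ is at most $4\eta$ on $\Gamma$, and so at most $8\eta$ on $K$.
Thus $|P-g|\le9\eta$ on $K$.\qed

\subsection{Proof of the Deterministic Part of Lemma~\ref{lem:cover}}

Here we cover a top eigenspace by a net, as in~\cite{DKKTZ21}. Give $\R^n$ the inner product of the
uniform distribution, and let $\tau=\Delta/(4ke^k)$. For each player, let
\[
C_p=\E\big[u_p(\cdot,a_{-p})\,u_p(\cdot,a_{-p})^*\big]\;,
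\]
where $a_{-p}$ is uniform. Since $\mathrm{tr}(C_p)\le1$, the eigenvectors with eigenvalue at least
$\tau^2$ span a subspace $V_p$ of dimension at most $\tau^{-2}$.

Let $v^*$ be a fixed point and $x^*=\sigma(v^*)$. The distribution $x^*_{-p}$ has density at most
$e^{m\lambda}\le e^k$ with respect to the uniform one. So every unit vector $\xi\perp V_p$ satisfies
\[
\langle\xi,v^*_p\rangle^2\le\lambda^2\,\E_{a\sim x^*}\langle\xi,u_p(\cdot,a_{-p})\rangle^2
\le\lambda^2e^k\tau^2\;.
\]
Take a grid that is a $\tau$-net of the ball of radius $\lambda$ in $V_p$, and clip the entries of
its points to $[0,\lambda]$. Some clipped point $v_p$ has $\|v_p-v_p^*\|\le2\lambda e^{k/2}\tau$.
There are $2^{2^{O(k)}}$ choices of $v=(v_1,\dots,v_m)$.

On the segment from $v$ to $v^*$, all action probabilities are at most $e^\lambda/n$. So for the
right choice of $v$, Claim~\ref{clm:grad} gives
\[
\|\Phi(v)-v^*\|_\infty\le\frac\lambda2\,e^{\lambda/2}\sqrt m\cdot2\lambda e^{k/2}\tau
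\le ke^k\tau=\Delta/4\;.
\]
Computing the eigenvectors numerically, as in Lemma~\ref{lem:influence} but with error much smaller
than $\tau^2$, at most doubles this bound and the dimensions. We let $\mathcal V$ consist of rational
points of $[0,\lambda]^{mn}$, one within $\Delta/2$ of each $\Phi(v)$.\qed

\section{The Dependence on the Noise Level}\label{app:lower}

The exponential time hypothesis for PPAD states that \textsc{End-of-a-Line} instances of size $\ell$
require time $2^{\tilde\Omega(\ell)}$. It allows a polylogarithmic loss in the exponent. It is
distinct from the exponential time hypothesis for 3-SAT, which recent preprints claim to refute
(see~\cite[Section 2.5]{Gas26}). To rule out randomized algorithms we assume its randomized version.

\begin{fact}[\cite{Rub16}]
There is a constant $\eps_0>0$ such that, under this hypothesis, finding an $\eps_0$-approximate Nash
equilibrium of an $n\times n$ game with payoffs in $[0,1]$ requires time $n^{\log^{1-o(1)}n}$.
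\end{fact}

Given such a game, round its payoffs to a constant number of bits, with error at most $\eps_0/6$, so
that $N=\poly(n)$. Let $\lambda=\lceil3\log n/\eps_0\rceil$ and $\eps=\eps_0/3$, and let $x$ be an
$\eps$-equilibrium of the rounded game. The response $L(x)_p$ maximizes payoff plus $1/\lambda$ times
entropy, so it earns within $(\log n)/\lambda$ of a best response. Since $x_p\ge e^{-\eps}L(x)_p$ in
every coordinate, $x_p$ earns at most $\eps$ less than $L(x)_p$. Thus $x$ is an $\eps_0$-approximate
Nash equilibrium of the original game. An algorithm with running time
$2^{\lambda^{2-c}}\poly(N)$, for $0<c<1$, would find it in time $n^{O(\log^{1-c}n)}$, which
contradicts the fact above.

\end{document}
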